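# A Short Proof of the Least-Squares Error Bound for Daily Start Times of Traffic Light Plans

Claude

*Autonomous unpublished manuscript*

***Abstract*— The daily start times of a traffic light plan can be recovered by least squares from noisy differences between pairs of days. Rottenstreich et al. bound the error of this estimate when each pair among $m$ days is observed independently with probability $p$. Their proof imports an estimate for the spectral gap of a random graph. We give a short self-contained proof that needs neither a spectral gap nor a Chernoff-type inequality. Suppose that $0<\epsilon<1$, $m\ge 2/\epsilon$, $p\ge 35\log(m)/m$, and the noise is centered and uncorrelated with variance at most $\sigma^2$. We show that the root mean squared error is at most $2\sigma/\sqrt{\epsilon mp}$ with probability at least $1-\epsilon$. The original statement has $mp$ in place of $\sqrt{mp}$. We show that it is false in that form, and that the order $\sigma/\sqrt{mp}$, which the original proof derives, is tight for normal noise in this range of $p$.**

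## I. Introduction

Vehicle trajectories from different days can be pooled only after the daily start times of a traffic light plan have been aligned. Rottenstreich et al. [1] estimate the differences between these times for some pairs of days and combine them by least squares. Their main theorem [1, Theorem 1] bounds the resulting error when the observed pairs form an Erdős–Rényi graph.

The expected squared error is proportional to the sum of the inverse nonzero eigenvalues of the graph Laplacian, so the difficulty is to control this sum. The proof in [1] quotes a lower bound on the smallest nonzero eigenvalue from [2]. The shortest alternative we know gets that bound from the matrix Chernoff inequality [3], [4], whose standard proofs rest on Lieb's concavity theorem or the Golden–Thompson inequality. The sum can also be written in terms of effective resistances [5]. Boumal and Cheng [6] find its asymptotics for $mp\gg\log^6 m$ through operator norm estimates. Sylvester [7] estimates individual resistances in sparse random graphs by exhibiting well-connected subgraphs.

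**Contributions.** We prove the bound with explicit constants, using the trace of a projection, the Cauchy–Schwarz and Markov inequalities, and a union bound over pairs of days. No cuts, paths or degrees are counted, and no eigenvalue is bounded. The idea is to use one first-moment inequality twice: at a lower density to rule out large resistances, and at the original density to bound their average. Connectivity of the graph is a by-product. We also correct a misprint in the statement of [1, Theorem 1], as explained in Section II.

The individual ingredients are known. The first-moment inequality is the leave-one-out argument of Cohen et al. [8, Theorem 1], adapted to independently sampled edges. Mourtada [9, Theorem 2] links the same leave-one-out quantity to the risk of least squares. Taking a union of independent copies to reduce a failure probability is the device used by Bollobás and Thomason [10]. Our contribution is to combine the two in place of the spectral estimate, which we have not seen done elsewhere. Everything we use from these works is proved below.

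**Terminology.** We use the following terms.

*Day shift* - The time at which the plan starts on a given day. Only differences are observed, so the shifts are normalized to sum to zero.

*Pair* - Any set $e=\{i,j\}$ of two distinct days. There are $\binom m2$ pairs.

*Edge* - A pair whose difference is observed.

Logarithms are natural. Table I lists the notation.

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $G=(V,E)$ | graph of observed pairs on $m\ge2$ days |
| $U$ | vectors in $\mathbb R^V$ whose entries sum to zero |
| $a_e$ | for $e=\{i,j\}$, $i<j$, the vector with $a_e^Tx=x_i-x_j$ |
| $A$ | matrix with rows $a_e^T$, $e\in E$ |
| $L$, $L^+$ | Laplacian $A^TA$ and its pseudoinverse |
| $c_e$ | effective conductance across the pair $e$ |

## II. The Least-Squares Estimation Problem

**Problem Statement.** The day shifts form an unknown vector $s\in U$. In the graph $G=G(m,p)$, each pair is an edge independently with probability $p$. We observe $d=As+\beta$, where $\beta\in\mathbb R^E$ is noise. If $G$ is connected, the unique minimizer of $\|Ax-d\|$ over $x\in U$ is

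$$s'=L^+A^Td=s+L^+A^T\beta. \tag{1}$$

As in [1, Appendix C], its root mean squared error is

$$\mathrm{err}:=\|s'-s\|/\sqrt m .$$

Theorem 1 of [1] concerns i.i.d. $N(0,\sigma^2)$ noise. It asserts that for every $\epsilon>0$ there are $H$ and $m_0$ such that, whenever $m>m_0$ and $p>H\log(m)/m$, the error is at most $H\sigma/(mp)$ with probability at least $1-\epsilon$. As printed, this is false.

**Example 1.** *Let $p=1$. Then $L$ acts on $U$ as multiplication by $m$, so $\mathrm{err}$ is distributed as $(\sigma/m)\sqrt{\chi^2_{m-1}}$. The printed bound is the event $\chi^2_{m-1}\le H^2$, whose probability tends to zero for every fixed $H$.*

A square root has been dropped. The proof in [1, Appendix C] ends with a bound of order $\sigma/\sqrt{mp}$, and [1, Section III-E] applies the theorem with that order. The statement to be proved is therefore

$$\mathrm{err}\le \frac{H\sigma}{\sqrt{mp}}, \tag{2}$$

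with all quantifiers and hypotheses unchanged.

## III. A Proof in Three Steps

### A. Overview of the Proof

For a graph $G$ and a pair $e=\{i,j\}$, define the *effective conductance*

$$c_e=c_e(G):=\min\Big\{\sum_{\{u,v\}\in E}(x_u-x_v)^2\;:\;x\in\mathbb R^V,\ x_i-x_j=1\Big\}.$$

Its inverse is the effective resistance. Write $G-e$ for $G$ with $e$ removed if it is present. The following facts are classical [11], [12], [13], and part (b) is Foster's theorem. Appendix A includes their proof.

**Lemma 1.** *For every graph on $m$ vertices:*

*(a) Adding edges does not decrease $c_e$. If $e\in E$, then $c_e(G)=1+c_e(G-e)$.*

*(b) $\sum_{e\in E}1/c_e\le m-1$.*

*(c) If $c_e>0$ for all pairs, then $G$ is connected and $\sum_{e}1/c_e=m\operatorname{tr}L^+$, where the sum is over all pairs.*

The error is governed by the sum over all pairs in (c), whereas (b) controls the sum over edges. We pass from one to the other in three steps.

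- **Step I** - Deduce from (b) that $1/(1+c_e)$ has a small mean for every pair.
- **Step II** - Apply Step I to sparser graphs to show that $c_e<1$ is exponentially unlikely.
- **Step III** - When $c_e\ge1$ for all pairs, use $1/c_e\le 2/(1+c_e)$ and apply Step I again.

### B. Step I - from edges to all pairs

The mean of $1/c_e$ is infinite for $p<1$, since the endpoints of $e$ may be disconnected. The quantity $1/(1+c_e)$ behaves much better, because it is at most the resistance that $e$ would have if it were made an edge.

**Lemma 2.** *For $G=G(m,p)$ with any $0<p\le1$, every pair $e$ satisfies*

$$\mathbb E\Big[\frac1{1+c_e}\Big]\le\frac{2}{mp}.$$

The proof is in Appendix B.

### C. Step II - ruling out small conductances

Lemma 2 holds at every density, including far below the connectivity threshold. At density $8/m$ it already gives $c_e\ge1$ with probability at least $1/2$. The graph $G(m,p)$ offers about $mp/8$ independent attempts at this event.

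**Lemma 3.** *For $G=G(m,p)$, every pair $e$ and every integer $1\le k\le mp/8$,*

$$\Pr(c_e<1)\le 2^{-k}.$$

The proof is in Appendix C.

### D. Step III - bounding the error

We make two assumptions. The second holds in particular for the i.i.d. normal noise of [1].

**Assumption 1** The edge probability satisfies $35\log(m)/m\le p\le1$.

**Assumption 2** Given $G$, the entries of $\beta$ have mean zero, are uncorrelated, and have variance at most $\sigma^2$, where $\sigma>0$.

**Theorem 1.** *Let $0<\epsilon<1$, $m\ge2/\epsilon$, $G=G(m,p)$ and $s\in U$. Under Assumptions 1 and 2, with probability at least $1-\epsilon$, the graph $G$ is connected and*

$$\mathrm{err}\le\frac{2\sigma}{\sqrt{\epsilon mp}}.$$

The proof is in Appendix D.

### E. Explicit Constants

Theorem 1 gives (2) under the hypotheses of [1, Theorem 1], with

$$H=\max\{35,\ 2/\sqrt\epsilon\},\qquad m_0=\lceil2/\epsilon\rceil .$$

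For $\epsilon\ge1$ there is nothing to prove. The error constant grows as $\epsilon^{-1/2}$, compared with $\epsilon^{-1}$ in the proof of [1], and the required density does not depend on $\epsilon$. We have not optimized the constant 35.

## IV. Tightness of the Bound

Example 1 is not an exceptional case. The next result shows that the order in (2) cannot be improved anywhere in the range of Assumption 1. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $p=p(m)$ satisfy Assumption 1, and let the noise be i.i.d. $N(0,\sigma^2)$ given $G$. With probability tending to one as $m\to\infty$, the graph is connected and $\mathrm{err}\ge\sigma/(2\sqrt{mp})$.*

The proof is in Appendix E. Since $mp\to\infty$, the bound $H\sigma/(mp)$ fails along every such sequence, for every fixed $H$.

## V. Conclusions

We proved the main theorem of [1], with its missing square root restored, from Foster's theorem and two uses of one first-moment bound. The argument needs only the first two moments of the noise. It does not give the finer information in [2], [6], [7], such as the spectral gap, sharp leading constants, or the behavior near $p=\log(m)/m$. The theorem requires none of these.

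## Appendix

### A. Proof of Lemma 1

*Proof:* In the sum defining $c_e$, every edge contributes a nonnegative term, and $e$ itself contributes exactly 1. This gives (a).

Note that $c_e=\min\{\|Ax\|^2:a_e^Tx=1\}$. If the endpoints of $e$ lie in different components, taking $x$ to be the indicator of one component shows that $c_e=0$. Otherwise $a_e$ is orthogonal to $\ker L$, which consists of the vectors constant on components. Then $y=L^+a_e$ satisfies $Ly=a_e$, and $r:=a_e^Ty=\|Ay\|^2$ is positive. Whenever $a_e^Tx=1$, Cauchy–Schwarz gives

$$1=\langle Ay,Ax\rangle^2\le r\|Ax\|^2,$$

with equality at $x=y/r$. Hence $1/c_e=r=a_e^TL^+a_e$.

Summing over edges gives $\operatorname{tr}(L^+L)=\operatorname{rank}L\le m-1$, which is (b). If every $c_e$ is positive, then $G$ is connected and we may sum over all pairs. Since $\sum_ea_ea_e^T=mI-\mathbf 1\mathbf 1^T$ and $L^+\mathbf 1=0$, this gives (c). ∎

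### B. Proof of Lemma 2

*Proof:* Let $X_e=1/c_e(G)$ if $e\in E$, and $X_e=0$ otherwise. By symmetry, the $\binom m2$ variables $X_e$ have the same mean. Their sum is at most $m-1$ by Lemma 1(b), so $\mathbb E[X_e]\le2/m$. The graph $G-e$ is independent of the event $e\in E$, so Lemma 1(a) gives

$$\frac2m\ \ge\ \mathbb E[X_e]\ =\ p\,\mathbb E\Big[\frac1{1+c_e(G-e)}\Big]\ \ge\ p\,\mathbb E\Big[\frac1{1+c_e(G)}\Big].$$

Dividing by $p$ proves the lemma. ∎

### C. Proof of Lemma 3

*Proof:* Let $G_1,\dots,G_k$ be independent copies of $G(m,p/k)$. By Markov's inequality and Lemma 2,

$$\Pr\big(c_e(G_l)<1\big)=\Pr\Big(\frac1{1+c_e(G_l)}>\frac12\Big)\le\frac{4k}{mp}\le\frac12 .$$

In the union of the $G_l$, pairs are edges independently with probability $1-(1-p/k)^k\le p$. Adding each missing pair independently with a suitable probability therefore produces a copy $G$ of $G(m,p)$ that contains every $G_l$. By Lemma 1(a), $c_e(G)<1$ forces $c_e(G_l)<1$ for all $l$, and this has probability at most $2^{-k}$. ∎

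### D. Proof of Theorem 1

*Proof:* Let $\Gamma$ be the event that $c_e\ge1$ for all pairs. Put $k=\lfloor mp/8\rfloor$. Since $35\log 2>24$, Assumption 1 gives $mp/8\ge3\log_2m$. Thus $k\ge1$ and $2^{-k}\le2m^{-3}$. By Lemma 3 and a union bound,

$$\Pr(\Gamma^c)\le\binom m2\cdot\frac2{m^3}\le\frac1m. \tag{3}$$

On $\Gamma$ the graph is connected. There, (1) and Assumption 2 give

$$\mathbb E\big[\|s'-s\|^2\mid G\big]\le\sigma^2\operatorname{tr}(L^+A^TAL^+)=\sigma^2\operatorname{tr}L^+ .$$

By Lemma 1(c) and $c_e\ge1$, on $\Gamma$ we get

$$\mathbb E[\mathrm{err}^2\mid G]\le\frac{\sigma^2}{m^2}\sum_e\frac1{c_e}\le\frac{2\sigma^2}{m^2}\sum_e\frac1{1+c_e}.$$

Taking expectations and applying Lemma 2,

$$\mathbb E[\mathrm{err}^2\,\mathbf 1_\Gamma]\le\frac{2\sigma^2}{m^2}\binom m2\frac2{mp}\le\frac{2\sigma^2}{mp}.$$

By Markov's inequality, the probability that $\Gamma$ holds and $\mathrm{err}^2>4\sigma^2/(\epsilon mp)$ is at most $\epsilon/2$. Together with (3) and $1/m\le\epsilon/2$, this proves the theorem. ∎

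### E. Proof of Proposition 1

*Proof:* By (3), $G$ is connected with probability tending to one. Condition on a connected $G$, and let $\lambda_1,\dots,\lambda_{m-1}$ be the positive eigenvalues of $L$. Their sum is $\operatorname{tr}L=2|E|$. By (1), $s'-s$ is centered normal with covariance $\sigma^2L^+$. Writing it in an orthonormal eigenbasis and applying Cauchy–Schwarz gives

$$\mathrm{err}^2=\frac{\sigma^2}m\sum_{i=1}^{m-1}\frac{Z_i^2}{\lambda_i}\ \ge\ \frac{\sigma^2\big(\sum_i|Z_i|\big)^2}{2m|E|},$$

where the $Z_i$ are independent standard normal variables. We have $\mathbb E|Z_i|=\sqrt{2/\pi}>3/4$. Also, $|E|$ is binomial with mean at most $m^2p/2$, and $m^2p\to\infty$. By Chebyshev's inequality, both $\sum_i|Z_i|\ge3m/4$ and $|E|\le m^2p$ hold with probability tending to one. In that case $\mathrm{err}^2\ge9\sigma^2/(32mp)>\sigma^2/(4mp)$. ∎
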